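# On the Best Possible kd-Tree for Uniform Data on a Lower Dimensional Flat

Claude

*Autonomous unpublished manuscript*

**Abstract**

The work done by a nearest neighbor query in a kd-tree is governed by the number of leaf cells that meet the nearest neighbor ball. For points distributed uniformly on a $k$-dimensional flat in $\mathbf{R}^d$, Maneewongvatana and Mount gave a splitting method for which this number is $O(d^{k+2})$ in expectation. We ask how far any splitting method can improve on this. Throughout, the metric is Euclidean, data and queries are uniform in a sufficiently large cube on the flat, and each leaf holds at most one point.

For $21k\le d\le 2^k$ and a randomly oriented flat, we show that with high probability the smallest achievable expected number of leaves is
$$\left(\Theta\!\left(\frac{\log(d/k)}{\log\log(d/k)}\right)\right)^{k/2}.$$
In particular, no splitting method achieves $2^{O(k)+o(d)}$ on all flats, although $2^{O(k)}$ is possible on axis-aligned ones. The upper bound comes from a new randomized method that produces no empty cells. On every flat it achieves $(O(\log d))^{k/2}d^{k/(k+2)}$. For each fixed $k$, the exponent $k/(k+2)$ is optimal on the worst flat.

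**Keywords:** Nearest neighbor searching, kd-trees, splitting methods, lower bounds, intrinsic dimension.

## 1 Introduction

Let $S$ be a set of $n$ points in $\mathbf{R}^d$ stored in a kd-tree. To certify the nearest neighbor of a query point $q$, the search examines the leaf cells that meet the *nearest neighbor ball*, which is centered at $q$ and passes through the closest point of $S$. We call the expected number of these cells the *cost* of the tree. A common explanation for the usefulness of kd-trees in high dimensions is that the cost reflects the dimension of the data and not that of the space.

Maneewongvatana and Mount [MM01] tested this explanation in its simplest setting, where data and queries are uniform on a $k$-dimensional affine subspace, or *$k$-flat*. For their canonical sliding-midpoint splitting method they bounded the cost by $O(d^{k+2})$. For flats parallel to the coordinate axes they obtained a bound that is only linear in $d$. This leaves open whether the dependence on orientation belongs to their method, or is a price that every subdivision by axis-orthogonal cuts must pay.

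We show that there is such a price, and we determine it for random flats with $d\le 2^k$. Put
$$\lambda=\max\{3,\ \min\{k,\ \ln(d/k)\}\},$$
and let $c$ and $C$ denote positive absolute constants, which may change between occurrences. Our results concern the Euclidean metric, uniform data and queries, at most one point per leaf, and $n$ large in terms of $k$ and $d$.

Our main result is that, with high probability over the orientation of the flat, *every* splitting method has cost at least
$$(c\lambda/\ln\lambda)^{k/2}.$$
The method may know the flat and the data, and may use any amount of time and space. Thus the base of the exponential in $k$ is unbounded whenever $k$ and $d/k$ both grow. A similar bound holds for the nodes visited in any hierarchy of axis-parallel bounding boxes with bounded fan-out and leaf size.

For $d\le 2^k$ this lower bound is tight up to the constant $c$. To show this we introduce a method called *steered splitting*, which uses knowledge of the flat and of the density. Like sliding-midpoint, it puts exactly one point in each leaf. On every flat, and for all $k\le d$, its cost is at most
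$$(C\lambda)^{k/2}\,d^{k/(k+2)}.$$
For fixed $k$ this replaces the exponent $k+2$ of [MM01] by $k/(k+2)$, which is less than one. We give a flat on which no method has a smaller exponent.

The lower bound rests on the fact that a ball can meet a cell away from the flat. A box holding many points of a random flat must extend well beyond most of them, in almost every coordinate. Trimming a box around a few points takes a cut for each coordinate trimmed, and these cuts also add to the cost.

Section 2 reviews related results, and Section 3 fixes the model and collects our tools. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 compares them and describes the remaining gaps.

## 2 Prior Work

The kd-tree is due to Bentley [Ben75], and its expected query time in fixed dimension was analyzed by Friedman, Bentley and Finkel [FBF77]. The closest work to ours is [MM01], from which we take the model, the sliding operation, and the device of counting cuts in place of leaves.

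Dasgupta and Freund [DF08] showed that axis-parallel cuts can be slow to reduce the diameter of a set of low doubling dimension. Vempala [Vem12] showed that a random rotation remedies this for a variant of the kd-tree. These results concern the diameter of the data in a cell, which does not determine how many cells meet a query ball.

Bazzani and Dasgupta [BD26] recently analyzed round-robin median splitting for full-dimensional data. They bound the number of visited cells by $2^{O(d)}$ for uniform data and logarithmic bucket size. They also show that all cells are visited once $d$ is a large enough multiple of $\log n$, and they list low intrinsic dimension as an open problem. Their lower bound, like our Lemma 4.1, uses the observation that a cell constrained in few coordinates is hard to prune. Pestov [Pes13] used concentration of measure and Vapnik–Chervonenkis theory to prove lower bounds for metric trees when $n$ is subexponential in the intrinsic dimension. Our bounds apply as $n\to\infty$. We know of no earlier lower bound for arbitrary splitting methods on flats.

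Several of our techniques are borrowed. Lemma 4.2 is a variant of Sudakov's minoration, and it uses the Gaussian shift argument from Talagrand's proof of the dual Sudakov inequality (see [LT91]). The factor $\sqrt{\log(d/k)}$ is familiar from volume estimates for intersections of slabs [Glu89]. Lemma 5.2 adapts the perceptron mistake bound for nonseparable data [FS99]. The idea of describing many linear measurements by the few on which a running estimate errs appears, for example, in [HR10]. Randomly shifted grids are standard [Aro98].

## 3 Background

A *box* is a product of $d$ intervals, possibly unbounded. Each node of a kd-tree has a closed box as its *cell*. An internal node divides its cell by a hyperplane orthogonal to a coordinate axis, and the intersection of this hyperplane with the cell is its *cut*. Points on the cut may go to either child. A leaf holds at most one point and may be empty. A ball meets both children of a node exactly when it meets the cut. Hence a ball that meets the root cell meets one more leaf than it does cuts.

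Let $F$ be a $k$-flat, $1\le k\le d$, translated to contain the origin. Write $B(q,r)$ for the closed ball in $\mathbf{R}^d$ and $B_F(q,r)=B(q,r)\cap F$. Let $W\subset F$ be a $k$-dimensional cube whose volume is $n$ times that of $B_F(0,1)$. The $n$ data points and the query $q$ are independent and uniform in $W$.

A *splitting method* is any measurable, possibly randomized, rule that builds from $F$, $W$ and $S$ a kd-tree whose root cell contains $W$. Its *cost* is the expected number of leaf cells meeting the *query ball*. In [MM01] the unit ball $B(q,1)$ stands in for the nearest neighbor ball. Our results hold with either as the query ball. All cost bounds are asserted for $n$ sufficiently large in terms of $k$ and $d$.

Let $a_i$ be the orthogonal projection of the $i$th coordinate vector onto $F$. Then $x_i=\langle a_i,x\rangle$ for $x\in F$, the operator $\sum_i a_ia_i^T$ is the identity on $F$, and $\sum_i|a_i|^2=k$. We put
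$$\rho=d^{1/(k+2)},\qquad\text{so that}\qquad \rho^k=d/\rho^2 .$$
A set is *$r$-separated* if its pairwise distances are at least $r$. The standard Gaussian measure on $\mathbf{R}^k$ is denoted $\gamma$.

Call a random variable $Y$ *$\sigma$-subgaussian* if $\Pr(|Y|>u)\le 2e^{-u^2/2\sigma^2}$ for all $u\ge0$. Integrating the tail gives, for $\eta\ge0$,
$$\mathbf{E}\,(|Y|-\eta)_+^2\le 4\sigma^2e^{-\eta^2/2\sigma^2}.\tag{1}$$
By Hoeffding's inequality, a combination of independent random signs whose coefficient vector has length at most 1 is 1-subgaussian. We also use the following facts.

**Marginals of a ball:** If $z$ is uniform in $B_F(0,R)$ and $\sigma^2\ge |a_i|^2R^2/k$, then $\mathbf{E}z_i^2\le\sigma^2$ and $z_i$ is $\sigma$-subgaussian. The tail estimate is the usual bound on spherical caps [Bal97].

**Gaussian matrices:** The singular values of a standard Gaussian $d\times k$ matrix lie within $2\sqrt k$ of $\sqrt d$ with probability at least $1-2e^{-k/2}$. A given row is longer than $2\sqrt k$ with probability at most $e^{-k/2}$ [DS01].

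**Uniform convergence:** Suppose a family of sets induces at most $N$ subsets on any $d$ points. For $d$ independent samples, the probability that some member has frequency more than $\epsilon$ away from its measure is at most $8Ne^{-d\epsilon^2/32}$. For intersections of at most $t$ halfspaces in $\mathbf{R}^k$ and $d>k$, Sauer's lemma gives $N\le(ed/k)^{2kt}$ [DGL96].

**Talagrand's inequality:** If $\omega$ is uniform in $\{-1,1\}^m$ and $A\subseteq\{-1,1\}^m$ is nonempty, then $\mathbf{E}\exp(\operatorname{dist}(\omega,\operatorname{conv}A)^2/16)\le1/\Pr(\omega\in A)$ [Tal95].

**Subset selection:** Let $v_1,\dots,v_N\in\mathbf{R}^k$ satisfy $\sum v_iv_i^T=\mathrm{Id}$, and let $p$ be an integer with $k<p\le N$. There are weights $0\le s_i\le(1+\sqrt{N/p})^2$, at most $p$ of them nonzero, with $\sum s_iv_iv_i^T\succeq(1-\sqrt{k/p})^2\,\mathrm{Id}$. This is the dual set spectral sparsification lemma of [BDM14], with the standard basis as the second set. In particular, if $p\ge4k$, some set $I$ of at most $p$ indices satisfies
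$$\sum_{i\in I}v_iv_i^T\succeq\frac{p}{16N}\,\mathrm{Id}.\tag{2}$$

## 4 Lower Bounds for Points on Random and Diagonal Flats

Fix $\eta>0$. For a point $x$ in a closed box $Q$, call a bounding hyperplane of $Q$ *tight* if it is within distance $\eta$ of $x$. Let $\nu(x,Q)$ be the number of tight hyperplanes, counting the upper and lower one in each coordinate separately.

The argument has two parts. First, as long as the cell of $x$ has few tight hyperplanes, it is met by the balls of most queries in a large neighborhood of $x$. The tree must therefore either leave $x$ in such a cell or spend many cuts near $x$. Second, on a random flat only a limited number of points can share these cuts. The first part is the following lemma.

**Lemma 4.1.** *Let $R\ge1$, $0<\eta\le1/32$ and $t\ge1$, and let $h$ be a positive integer. Suppose that the following hold.*

*(A) If $z$ is uniform in $B_F(0,R)$, then every set $I$ of at most $2h$ coordinates satisfies*
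$$\mathbf{E}\Big[\sum_{i\in I}z_i^2+\sum_{i\notin I}(|z_i|-\eta)_+^2\Big]\le2^{-12}.$$

*(B) For every closed box $Q$ and every $q\in F$, a $\frac14$-separated set of points $x\in Q\cap B_F(q,R)$ with $\nu(x,Q)\ge h$ has at most $t$ elements.*

*Then every splitting method has cost at least $R^k/(5(1+t/h))$.*

**Proof** We may replace the root cell by $\mathbf{R}^d$, keeping the splitting hyperplanes. Indeed, projection onto the old root cell fixes $q$, does not increase distances, and maps each enlarged cell into the original one. So the same leaves meet the query ball.

Follow the path from the root to the leaf of a data point $x$. The value $\nu(x,\cdot)$ starts at zero and grows by zero or one at each step. Let $Q(x)$ be the first cell at which it equals $2h$, or the leaf cell if there is none. Let $I(x)$ be the set of coordinates in which $Q(x)$ has a tight hyperplane.

Put $z=q-x$. Define a point $y$ by setting $y_i=x_i$ for $i\in I(x)$, and otherwise taking $y_i$ to be the point of $[x_i-\eta,x_i+\eta]$ nearest to $q_i$. Then $y\in Q(x)$, and $|q-y|^2$ is the sum in (A) with $I=I(x)$. Call $x$ a *witness* if $|z|\le R$ and

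(i) no other data point is within $1/4$ of $x$,

(ii) no data point is within $1/8$ of $q$, and

(iii) $|q-y|\le1/32$.

Condition on a position of $x$ with $B_F(x,R)\subseteq W$. Such positions have total probability $1-o(1)$ as $n\to\infty$. The event $|z|\le R$ then has probability $R^k/n$. Given this event, $z$ is uniform in $B_F(0,R)$ and independent of the data and the tree. Condition (i) fails with probability at most $4^{-k}$, and (ii) with probability at most $(8R)^{-k}+8^{-k}$. By (A) and Markov's inequality, (iii) fails with probability at most $1/4$. All three bounds are at most $1/4$, so the expected number of witnesses is at least $R^k/5$ for large $n$.

Now fix the data, the tree and $q$, and let $L$ be the number of leaves meeting the query ball. If there is a witness, then by (ii) the query ball contains $B(q,1/8)$. If the path of a witness $x$ never reaches $\nu=2h$, the ball meets the leaf of $x$ by (iii). There are at most $L$ such witnesses.

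For any other witness $x$, consider the $h$ cuts on its path that raise $\nu$ from $h$ to $2h$. Each has a hyperplane within $\eta$ of $x$, orthogonal to an axis $i\in I(x)$. Since $y_i=x_i$ and $y$ lies in the cell being cut, moving $y$ by at most $\eta$ along this axis gives a point of the cut. That point is within $1/16$ of $q$, so all $h$ cuts meet the query ball.

The cell being cut has $\nu(x,\cdot)\ge h$. By (i) and (B), a given cut therefore arises from at most $t$ witnesses. Fewer than $L$ cuts meet the ball, so there are at most $Lt/h$ witnesses of this second kind. The total number of witnesses is at most $L(1+t/h)$, and we take expectations. □

To verify (B) we need to know that the points of a large separated set cannot all be nearly extreme in many directions.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $s\ge1$ and $0<\epsilon\le1/2$, and let $V\subset\mathbf{R}^k$ be finite and $\frac18$-separated. For $v\in V$ put*
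$$A_v=\{g\in\mathbf{R}^k:\ \langle g,w-v\rangle\le s\ \text{ for all }w\in V\}.$$
*If $\gamma(A_v)\ge\epsilon$ for all $v\in V$, then $\ln|V|\le C_0(s^2+\ln^2(s/\epsilon))$.*

**Proof** First let $U\subseteq V$ be $r$-separated and contained in a ball of radius $2r$ with center $x$. Put $\theta=3s/r^2$. The sets $A_v+\theta(v-x)$, for $v\in U$, are disjoint. Otherwise there would be distinct $v,w\in U$, $g\in A_v$ and $g'\in A_w$ with $g-g'=\theta(w-v)$, and then
$$3s\le\theta|w-v|^2=\langle g,w-v\rangle+\langle g',v-w\rangle\le2s.$$
For a measurable set $A$ and a vector $b$ we have $\gamma(A+b)=\int_A\phi\,d\gamma$, where $\phi(g)=e^{-\langle g,b\rangle-|b|^2/2}$. Since $\int\phi^{-1}d\gamma=e^{|b|^2}$, the Cauchy–Schwarz inequality gives $\gamma(A+b)\ge\gamma(A)^2e^{-|b|^2}$. Our shifts have length at most $6s/r$, and so
$$|U|\le\epsilon^{-2}e^{36s^2/r^2}.\tag{3}$$

Next let $N=\lceil3/\epsilon\rceil$ and $r\ge N^2s$. If $|v-w|\ge r$, then $A_v\cap A_w$ lies in the slab $|\langle g,w-v\rangle|\le s$, whose measure is at most $s/r\le N^{-2}$. Thus an $r$-separated subset of $V$ has fewer than $N$ points, since the union of $N$ of its sets $A_v$ would have measure at least $N\epsilon-\frac12>1$.

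Finally let $r_j=2^{j-3}$ and $V_0=V$, and let $V_{j+1}$ be a maximal $r_{j+1}$-separated subset of $V_j$. Balls of radius $2r_j$ about $V_{j+1}$ cover $V_j$. By (3), $|V_j|\le\epsilon^{-2}e^{36s^2/r_j^2}|V_{j+1}|$. After $O(\ln(s/\epsilon))$ steps fewer than $N$ points remain. Since $\sum_jr_j^{-2}$ converges, multiplying these inequalities proves the lemma. □

We now list the properties of a random flat that we need. Let $\lambda_0>3$ be a sufficiently large absolute constant, and suppose $\lambda\ge\lambda_0$. Then $k\ge\lambda$ and $d/k\ge e^\lambda$. Put $\epsilon=\lambda^{-2}$ and $t=\lceil e^{\lambda/2}\rceil$. For a $d\times k$ matrix $G$ with rows $g_i$, call $i$ *heavy* if $|g_i|>2\sqrt k$ and *light* otherwise. We say that $F$ is *generic* if it is the column space of a matrix $G$ satisfying these conditions.

(G1) For all $v\in\mathbf{R}^k$, we have $|v|/2\le|Gv|/\sqrt d\le2|v|$.

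(G2) The sum of $|g_i|^2$ over heavy $i$ is at most $\epsilon dk$.

(G3) For every intersection $A$ of at most $t$ closed halfspaces, the fraction of rows in $A$ is within $\epsilon$ of $\gamma(A)$.

By (G1), $|a_i|\le2|g_i|/\sqrt d$, which is at most $4\sqrt{k/d}$ for light $i$. By (G2), at most $\epsilon d/4$ indices are heavy.

**Lemma 4.3.** *If $\lambda\ge\lambda_0$, a flat of uniformly random orientation is generic with probability at least $1-e^{-k/5}$.*

**Proof** Take $G$ standard Gaussian, so that its column space is uniformly distributed. As $d\ge16k$, (G1) fails with probability at most $2e^{-k/2}$.

Since $\mathbf{E}|g_i|^4\le3k^2$, the Cauchy–Schwarz inequality bounds the expected sum in (G2) by $\sqrt3\,dke^{-k/4}$. So (G2) fails with probability at most $\sqrt3\,k^2e^{-k/4}$.

With $D=d/k$ we have $t\le2\sqrt D$ and $\epsilon\ge\ln^{-2}D$. Hence (G3) fails with probability at most
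$$8\exp\Big(4k\sqrt D\ln(eD)-\frac{kD}{32\ln^4D}\Big)\le8e^{-k}.$$
For large $\lambda_0$ the three bounds sum to at most $e^{-k/5}$. □

**Theorem 4.1.** *Let $F$ be a $k$-flat in $\mathbf{R}^d$ of uniformly random orientation. With probability at least $1-e^{-k/5}$ over $F$, every splitting method has cost at least $(c\lambda/\ln\lambda)^{k/2}$.*

**Proof** The cost is at least 1, so by decreasing $c$ we may assume $\lambda\ge\lambda_0$. Let $F$ be generic. We apply Lemma 4.1 with $t$ as above and
$$s^2=\frac{\lambda}{4C_0},\qquad\eta=\frac s{\sqrt d},\qquad h=\lceil4\epsilon d\rceil,\qquad R^2=\frac{s^2}{64\ln\lambda}.$$
For large $\lambda_0$ we have $1\le R\le s\le\sqrt\lambda$, $\eta\le1/32$ and $t\le h\le5\epsilon d$.

In (A), the heavy coordinates contribute at most $4\epsilon R^2$, by (G2). For a light coordinate we may take $\sigma^2=16R^2/d$. Thus the light coordinates in $I$ contribute at most $2h\sigma^2\le160\epsilon R^2$. By (1), the remaining ones contribute at most $64R^2e^{-s^2/32R^2}=64\epsilon R^2$. The total is at most $228/\lambda\le2^{-12}$.

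For (B), suppose a box $Q$ contains $t$ points of $F$ that are $\frac14$-separated and each have at least $h$ tight hyperplanes. Write them as $Gv/\sqrt d$ for $v\in V$. By (G1), $V$ is $\frac18$-separated. If the upper hyperplane in coordinate $i$ is tight at $Gv/\sqrt d$, then $g_i\in A_v$. If the lower one is tight, then $g_i\in-A_v$. So (G3) gives
$$4\epsilon d\le h\le2d(\gamma(A_v)+\epsilon),$$
and $\gamma(A_v)\ge\epsilon$ for all $v\in V$. Lemma 4.2 now yields $\lambda/2\le\ln t\le\lambda/4+O(\ln^2\lambda)$, which is false for large $\lambda_0$.

Hence the cost is at least $R^k/10$. □

The proof extends to overlapping boxes, such as those of an R-tree. A *box hierarchy of order $b$* is a rooted tree in which each node has a closed box containing the boxes of its at most $b$ children. Each data point is stored in a leaf whose box contains it, and a leaf stores at most $b$ points. A query *visits* the root and every node whose box meets the query ball.

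**Corollary 4.1.** *With the same probability over $F$, for every method of building a box hierarchy of order $b$, a query visits at least $b^{-1}(c\lambda/\ln\lambda)^{k/2}$ nodes in expectation.*

**Proof** Again assume that $\lambda\ge\lambda_0$ and $F$ is generic, and use the same parameters. Replace the root box by $\mathbf{R}^d$. Let $Q(x)$ be the last box on the path of $x$ with $\nu<h$, and define witnesses as in Lemma 4.1. Their expected number is still at least $R^k/5$, and the node of $Q(x)$ is visited for each witness $x$. A leaf serves at most $b$ witnesses. An internal node serves at most $bt$, by (B) applied to its children. The expected number of visited nodes is thus at least $R^k/(5bt)$, and $t\le e^k$. □

When $d$ is very large compared with $k$, a simple example gives a stronger bound. Divide the coordinates into $k$ blocks whose sizes differ by at most one. The *diagonal flat* consists of the vectors that are constant on each block.

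**Theorem 4.2.** *On the diagonal $k$-flat in $\mathbf{R}^d$, every splitting method has cost at least $c^kd^{k/(k+2)}$.*

**Proof** We may assume $\rho^k\ge2^{14}k$, since otherwise the claim is trivial for small $c$. Take $R=\rho$, $\eta=1/32$ and $h=\lfloor2^{-14}\rho^k\rfloor$. On this flat $|a_i|^2\le2k/d$. Hence $z_i^2\le2k/\rho^k\le\eta^2$ and $\mathbf{E}z_i^2\le2/\rho^k$, which gives (A). By comparing volumes, (B) holds with $t=(9\rho)^k$. Lemma 4.1 bounds the cost below by $\rho^k/(5(1+2^{15}9^k))$. □

## 5 Upper Bounds for Points on Arbitrary Flats

Two requirements compete in the design of a good tree. A cell must be narrow in many coordinates, or it will be met by distant query balls. But fixed grids in many coordinates break the flat into too many pieces.

Our method uses a grid in only $O(k)$ coordinates. This locates the points of a cell well enough to predict their other coordinates. It then slices the other coordinates into slabs centered on the predictions. In any slab that misses the prediction, it corrects the estimate before going on. We will see that corrections are rare enough that this multiplies the number of pieces by only $2^{O(k)}$ in expectation, over all scales together.

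We first choose the coordinates to be cut.

**Lemma 5.1.** *For every integer $p\ge4k$ there is a matrix $\Delta=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with nonnegative entries, at most $p$ of them nonzero, such that*
$$|\Delta x|\ge|x|\ \text{ for }x\in F,\qquad\sum_i\sigma_i^2|a_i|^2\le32k,\qquad\sigma_i^2\le\max\{1,32d/p\}.$$
*We may take $\sigma_i=0$ whenever $a_i=0$. If $p\ge d$, we may take all other $\sigma_i$ to be 1.*

**Proof** The case $p\ge d$ is immediate. Otherwise, replace $a_i$ by $n_i=\lfloor d|a_i|^2/k\rfloor+1$ copies of $a_i/\sqrt{n_i}$. This gives between $d$ and $2d$ vectors of squared length at most $k/d$, which still decompose the identity on $F$. Select at most $p$ of them by (2), discarding zero vectors. If $b_i$ of the copies made from $a_i$ are selected, put $\sigma_i^2=32db_i/(pn_i)$. The three inequalities follow from (2), from the bound on the lengths, and from $b_i\le n_i$, respectively. □

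Apply the lemma with $p=4k$ and delete the zero rows. This gives a map $\Phi:\mathbf{R}^d\to\mathbf{R}^m$ with $k\le m\le4k$ and $\|\Phi\|\le\sqrt{8d/k}$. Let $\Psi:\mathbf{R}^m\to F$ be orthogonal projection onto $\Phi(F)$ followed by the inverse of $\Phi|_F$. Then $\|\Psi\|\le1$, and $\Psi\Phi x=x$ for $x\in F$.

Let $r_j=2^j\rho$, and let $J$ be the least $j\ge0$ with $r_j\ge\sqrt{8d/k}$. For $0\le j\le J$, the *level-$j$ grid* partitions $\mathbf{R}^m$ into half-open cubes of side $2r_j/\sqrt m$, and thus of circumradius $r_j$. The level-0 grid is fixed. Each further grid groups the cubes of the previous one into larger cubes, in one of the $2^m$ possible ways, chosen uniformly and independently. The preimage of a cube under $\Phi$ is a box in $\mathbf{R}^d$, which we call a *grid box*.

For $\beta\ge1$, the level-$j$ cubes whose closures meet a given ball of radius $\beta r_j$ lie in the concentric ball of radius $3\beta r_j$. The unit ball of $\mathbf{R}^m$ has volume at most $(2\pi e/m)^{m/2}$, so the number of these cubes is at most
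$$(7\beta)^m.\tag{4}$$

Let $\Delta_j$ be the matrix of Lemma 5.1 for $p_j=4^k+\lceil32d/r_j^2\rceil$, and let $I_j$ index its nonzero entries. Note that $\|\Delta_j\|\le r_j$. Put
$$\tau=\sqrt{128\lambda},\qquad\delta_j=\tau r_j/\sqrt m,\qquad u_i=a_i/|a_i|\quad(a_i\ne0).$$

**Steered splitting:** Starting from the single box $\mathbf{R}^d$, perform rounds $j=J,J-1,\dots,0$. A round is a sequence of *steps*, each of which slices every current box along one coordinate. The first $m$ steps slice by the hyperplanes bounding the level-$j$ grid boxes. Each resulting box receives the *estimate* $o=\Psi\zeta$, where $\zeta$ is the center of its cube. Then, for each $i\in I_j$ in turn, a box with estimate $o$ is sliced by the slabs
$$\{y:\ (4\alpha-2)\delta_j|a_i|\le y_i-o_i<(4\alpha+2)\delta_j|a_i|\},\qquad\alpha\in\mathbf{Z}.$$
The piece with *label* $\alpha$ receives the estimate $o+\alpha\delta_ju_i$. We write $\mathcal P_j$ for the partition at the end of round $j$.

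These partitions do not depend on the data. We analyze them first, and turn them into a kd-tree in Lemma 5.5.

For $x\in F$, let $\zeta_j$ be the center of the level-$j$ cube containing $\Phi x$, and put
$$X_j=\frac{\sqrt m}{r_j}(x-\Psi\zeta_j).$$
Since $x-\Psi\zeta_j=\Psi(\Phi x-\zeta_j)$, we have $|X_j|^2\le m$. Define two functions on $F$ by
$$\psi(w)=\sum_{i:\,a_i\ne0}(|\langle u_i,w\rangle|-\tau)_+^2,\qquad f(X)=\inf_{w\in F}\big(|X-w|^2+\psi(w)\big).$$
Both are convex, and $0\le f(X)\le|X|^2$.

**Lemma 5.2.** *The labels $\alpha_i$ of the pieces containing a point $x\in F$ during round $j$ satisfy $\tau^2\sum_{i\in I_j}\alpha_i^2\le4f(X_j)$.*

**Proof** Let $O=\sqrt m\,(o-\Psi\zeta_j)/r_j$ be the rescaled estimate. It starts at zero. At step $i$ we have $|\langle u_i,X_j-O\rangle-4\tau\alpha_i|\le2\tau$, and then $\tau\alpha_iu_i$ is added to $O$.

Fix $w\in F$, and put $Y=X_j-w$ and $b_i=(|\langle u_i,w\rangle|-\tau)_+$. If $\alpha_i\ge1$, then
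$$\langle u_i,Y-O\rangle\ge(4\alpha_i-3)\tau-b_i\ge\tau\alpha_i-b_i.$$
So the step decreases $|Y-O|^2$ by at least
$$2\tau\alpha_i(\tau\alpha_i-b_i)-\tau^2\alpha_i^2\ge\tfrac12\tau^2\alpha_i^2-2b_i^2.$$
The last expression also bounds the decrease from below when $\alpha_i\le-1$, by symmetry, and trivially when $\alpha_i=0$. The total decrease is at most $|Y|^2$. Hence $\tau^2\sum\alpha_i^2\le2|Y|^2+4\psi(w)$, and we take the infimum over $w$. □

**Lemma 5.3.** *For $q\in F$ and $K\ge1$, the expected number of boxes of $\mathcal P_j$ meeting $B_F(q,Kr_j)$ is at most $(CK)^k$.*

**Proof** We first count grid boxes. The squared singular values of $\Phi|_F$ are at least 1 and sum to at most $32k$. So the ellipsoid $\Phi(B_F(q,Kr_j))$ contains the concentric $k$-ball of radius $r_j$, and has at most $(\sqrt{32}K)^k$ times its volume. Take a maximal $r_j$-separated subset of the ellipsoid. The open $k$-balls of radius $r_j/2$ about its points are disjoint and lie in the ellipsoid dilated by $3/2$. The subset therefore has at most $(3\sqrt{32}K)^k$ points. By (4), at most $(CK)^k$ level-$j$ grid boxes meet $B_F(q,Kr_j)$.

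Condition on the grids of levels at most $j$, and fix one of these grid boxes. Let $Z$ be the number of boxes of $\mathcal P_j$ inside it that meet $F$. It remains to show that $\mathbf{E}Z\le C^k$. Given all the grids, each of these boxes is determined by its vector of labels from rounds $J,\dots,j$.

If $\lambda\ge k$, then $|X_l|\le\sqrt m<2\tau$ at every level $l$. All labels of points of $F$ are then zero, and $Z\le1$.

Suppose $\lambda<k$. Then $d\le ke^\lambda$, and $J+1\le2+\log_2\sqrt{8d/k}\le2\lambda$. Our cube and its ancestors have centers satisfying $\zeta_l-\zeta_{l+1}=r_l\omega_l/\sqrt m$, where $\omega_j,\dots,\omega_{J-1}$ are independent and uniform in $\{-1,1\}^m$. For every $x\in F$ in the grid box it follows that
$$X_{l+1}=\tfrac12(X_l+\Psi\omega_l).$$
Convexity gives $2f(X_{l+1})\le f(X_l)+f(\Psi\omega_l)$. Summing over $l$ and using $f(X_j)\le m$, we obtain
$$\sum_{l=j}^Jf(X_l)\le M,\qquad\text{where}\quad M=2m+\sum_{l=j}^{J-1}f(\Psi\omega_l).$$

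The quantity $M$ does not depend on $x$. By Lemma 5.2, each label vector has squared length at most $M/(32\lambda)$. It has at most $d(J+1)\le2\lambda ke^\lambda$ entries. Weighting each integer vector by $e^{-2\lambda\cdot(\text{squared length})}$ gives
$$Z\le e^{M/16}\Big(\sum_{\alpha\in\mathbf{Z}}e^{-2\lambda\alpha^2}\Big)^{2\lambda ke^\lambda}\le e^{M/16}(1+3e^{-2\lambda})^{2\lambda ke^\lambda}\le e^{M/16+k}.\tag{5}$$

For a uniform sign vector $\omega$, each $\langle u_i,\Psi\omega\rangle$ is 1-subgaussian. By (1),
$$\mathbf{E}\psi(\Psi\omega)\le4de^{-64\lambda}\le k/(2\lambda).$$
Thus the set $A$ of sign vectors with $\psi(\Psi\omega)\le k/\lambda$ has probability at least $1/2$. By convexity the same inequality holds on $\operatorname{conv}A$. Since $\|\Psi\|\le1$, every $\omega$ satisfies
$$f(\Psi\omega)\le\operatorname{dist}(\omega,\operatorname{conv}A)^2+k/\lambda.$$
Talagrand's inequality now gives $\mathbf{E}e^{f(\Psi\omega)/16}\le2e^{k/(16\lambda)}$. By (5) and the independence of the $\omega_l$,
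$$\mathbf{E}Z\le e^{k+m/8}\big(2e^{k/(16\lambda)}\big)^{2\lambda}\le C^k,$$
because $m\le4k$ and $\lambda<k$. □

Next we bound how far a query can be from the points of a box that its ball reaches. Put $K_0=C_1\sqrt{\lambda/\ln\lambda}$ if $\lambda\ge\lambda_0$, $F$ is generic and $d\le2^k$. In all other cases put $K_0=C_1\sqrt\lambda$. Here $C_1$ is a sufficiently large absolute constant.

**Lemma 5.4.** *Let $q\in F$ and $\beta\ge1$. Let $Q$ be a box of $\mathcal P_j$, or a level-$J$ grid box with $j=J$. If $\operatorname{dist}(q,Q)\le\beta$, then $Q\cap F\subseteq B_F(q,K_0\beta r_j)$.*

**Proof** Let $x\in Q\cap F$, and let $y$ be the point of the closure of $Q$ nearest to $q$. For a level-$J$ grid box,
$$|x-q|\le|\Phi(x-y)|+|\Phi(y-q)|\le(2+\beta)r_J.$$
A box of $\mathcal P_j$ has width at most $4\delta_j|a_i|$ in each coordinate $i\in I_j$. Therefore
$$|x-q|\le|\Delta_j(x-y)|+|\Delta_j(y-q)|\le4\delta_j\sqrt{32k}+\beta r_j\le(23\tau+\beta)r_j.$$
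This proves the claim with $K_0=C_1\sqrt\lambda$.

In the generic case with $d\le2^k$, we have $p_j\ge d$, so $I_j$ contains every $i$ with $a_i\ne0$. Write $x-q=Gv/\sqrt d$, where we may assume $v\ne0$, and put $\theta=\sqrt{\ln\lambda}$. The halfspace $\{g:\langle g,v\rangle\ge\theta|v|\}$ has Gaussian measure at least $c/\sqrt{\lambda\ln\lambda}$. By (G2) and (G3), at least $\lambda^{-2/3}d$ light coordinates satisfy $x_i-q_i\ge\theta|v|/\sqrt d$. In each of them, a box $Q\in\mathcal P_j$ has width at most $16\tau r_j/\sqrt d$. Hence
$$\beta\ge|y-q|\ge\lambda^{-1/3}(\theta|v|-16\tau r_j).$$
It follows that $|x-q|\le2|v|\le2(16\tau r_j+\lambda^{1/3}\beta)/\theta\le K_0\beta r_j$. □

**Lemma 5.5.** *For every finite nonempty set $S\subset F$, steered splitting yields a kd-tree with exactly one point in each leaf. For every $q\in F$ and $\beta\ge1$, the expected number of its leaves meeting $B(q,\beta)$, over the choice of the grids, is at most*
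$$(CK_0\rho)^k\beta^{4k}+|S\cap B(q,K_0\rho\beta)|.$$

**Proof** Start with any root cell containing $S$, and carry out the steps in order. A cell with one point becomes a leaf, and the others are *active*. We maintain that each active cell is associated with its own box of the current partition. Its points lie in that box, and the cell lies in the closure of that box.

To slice an active cell along coordinate $i$, consider only the slabs that contain its points. Cut at the lower boundary of each of these except the lowest. In each resulting piece, cut through a point of smallest $i$th coordinate, and make the lower side a leaf holding just that point. Then do the same at the upper end. Stop early if only one point remains. These last two cuts are slides as in [MM01], and they confine the remaining cell to the closure of its slab.

After round 0, split the active cells down to single points by arbitrary cuts that leave neither child empty. No empty leaf is ever created. By Lemma 5.4, at most $|S\cap B(q,K_0\rho\beta)|$ of these final cuts meet $B(q,\beta)$.

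Every other cut lies in the closure of a box that is produced by its step and contains a data point. At most three cuts are assigned in this way to each box. So it suffices to count, for each step, the boxes that contain a data point and are within distance $\beta$ of $q$.

In the first $m$ steps of round $J$, each such box contains a level-$J$ grid box within distance $\beta$ of $q$. As $\|\Phi\|\le r_J$, (4) bounds their number by $(7\beta)^m$ per step.

At any other step, say in round $j$, such a box lies in a box of $\mathcal P_{j+1}$, or in a level-$J$ grid box if $j=J$. By Lemma 5.4 its data point lies in $B_F(q,2K_0\beta r_j)$. So it contains a box of $\mathcal P_j$ meeting this ball. By Lemma 5.3 the expected count is at most $(CK_0\beta)^k$ per step.

Round $j$ has at most $m+p_j\le2p_j$ steps, and
$$\sum_{j=0}^Jp_j\le(J+1)(4^k+1)+43\,d/\rho^2\le(C\rho)^k.$$
Here we used $J+1=O(\log2d)$ and $d/\rho^2=\rho^k\ge d^{1/3}$. Adding over all steps proves the lemma. □

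**Theorem 5.1.** *On every $k$-flat in $\mathbf{R}^d$, steered splitting has cost at most $(C\lambda)^{k/2}d^{k/(k+2)}$. If $d\le2^k$ and the flat has uniformly random orientation, then with probability at least $1-e^{-k/5}$ over the flat its cost is at most $(C\lambda/\ln\lambda)^{k/2}$.*

**Proof** Let $\beta=\max\{1,\operatorname{dist}(q,S)\}$, which is independent of the grids. Both kinds of query ball lie in $B(q,\beta)$.

If $r\ge1$ is at most half the side of $W$, then an orthant of $B_F(q,r)$ lies in $W$. Hence $\Pr(\beta>r)\le(1-(r/2)^k/n)^n$. Larger values of $\beta$ have probability exponentially small in $n$ and are bounded by the diameter of $W$. Thus $\mathbf{E}\beta^{4k}\le C^k$ for large $n$.

The same estimate holds for the value $\beta_x\ge\beta$ obtained by omitting a data point $x$. Since $x$ is independent of $(q,\beta_x)$, it lies in $B(q,K_0\rho\beta)$ with probability at most $(K_0\rho)^k\,\mathbf{E}\beta_x^k/n$. Lemma 5.5 therefore bounds the cost by $(CK_0\rho)^k$.

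This proves the first claim. For the second, note that $\rho\le2$ when $d\le2^k$. If $\lambda\ge\lambda_0$ we apply Lemma 4.3. Otherwise $\ln\lambda$ is bounded, and the first claim suffices. □

Lemma 5.5 makes no assumption about the distribution of $S$. So the first bound also holds in the setting of Theorem 4.1 of [MM01], with a fixed unit ball and a density bounded above and below. It is then multiplied by the ratio of the two density bounds.

## 6 Comparison of the Bounds

Theorems 4.1 and 5.1 rely on the same event, namely that the flat is generic. Together with Theorem 4.2 they determine the optimal cost in two ranges.

**Corollary 6.1.** *(a) Let $21k\le d\le2^k$, and let $F$ have uniformly random orientation. With probability at least $1-e^{-k/5}$, the optimal cost over all splitting methods is*
$$\left(\Theta\!\left(\frac{\ln(d/k)}{\ln\ln(d/k)}\right)\right)^{k/2}.$$
*(b) For fixed $k$, the optimal cost on the worst $k$-flat in $\mathbf{R}^d$ is $\Theta(d^{k/(k+2)})$.*

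They also show that the advantage of axis-aligned flats cannot be removed by a change of splitting method.

**Corollary 6.2.** *Cost $2^{O(k)}$ is achievable on every axis-aligned $k$-flat. No splitting method has cost $2^{O(k)+o(d)}$ on all $k$-flats in $\mathbf{R}^d$, for all $k\le d$.*

**Proof** For an axis-aligned flat, cut only in the $k$ coordinates that vary, and apply Theorem 5.1 with $d=k$. Now suppose that some method always has cost at most $2^{Ck+g(d)}$, where $g(d)=o(d)$. Take $k=\lceil\max\{g(d),\sqrt d\}\rceil$ and let $d\to\infty$. The cost is at most $2^{(C+1)k}$ while $\lambda\to\infty$, contrary to Theorem 4.1. □

Two gaps remain. For $d\le2^k$, the base of the exponential on the worst flat lies between $c\sqrt{\lambda/\ln\lambda}$ and $C\sqrt\lambda$, and we do not know whether random flats are the worst. When $k$ and $(\log d)/k$ both grow, our bounds do not in general determine the base up to a constant factor.

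These results are asymptotic, and the constants in the proofs are too large to predict behavior in small dimensions. As in [MM01], our upper bounds count leaves and do not control the depth of the tree. Finally, the lower bounds concern cuts orthogonal to the given axes. By Corollary 6.2, choosing the cutting directions from the data, as Sproull [Spr91] proposed, can give an advantage that no choice of axis-orthogonal cuts reproduces.
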